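# An Exact Error Threshold for Inexact Infinite Products of Orthogonal Projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zaslavski's theorems on inexact infinite products require errors $e_t$ that are summable in norm, even when the conclusion concerns the weak topology. We ask whether it is enough that $\sum_t w_t|\langle e_t,h\rangle|<\infty$ for every vector $h$, where $w_t\ge 1$ is non-decreasing. We answer this for dynamic string-averaging projections onto finitely many closed subspaces of a Hilbert space, with bounded strings, coefficients bounded away from zero and bounded gaps between uses of each subspace. For each such method, the condition guarantees convergence if and only if $\inf_t w_t/\log(2+J(t))>0$. Here $J(t)$ counts the dyadic scales between $1/t$ and $1$ occupied by the spectrum of the average of the complementary projections. Below this threshold, pairwise orthogonal errors produce an unbounded orbit. The optimal weight valid for all these methods is therefore $\log\log t$. Examples show that a weight valid for all pairs of closed convex cones must be at least of order $\log t$, and that a weight valid for all non-expansive mappings forces summability in norm.

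**Keywords:** dynamic string-averaging; inexact iteration; infinite product; lower bound; weakly summable errors

**MSC:** 47H09; 47J25; 41A65

## 1. Introduction

Convergence properties of infinite products of non-expansive mappings survive computational errors whose norms are summable. Butnariu, Reich and Zaslavski [1] proved this for self-mappings. Zaslavski [2] obtained two versions for non-self mappings, one for the metric and one for the weak topology, and named projection methods as their main application. The perturbation results for dynamic string-averaging projections in [3,4], and the recent boundedness theorem of Reem and Censor [5, Theorem 3], also measure errors by the sum of their norms. If only these norms are known, summability cannot be dropped in general [6].

The weak theorem of [2] draws a conclusion about linear functionals from a hypothesis about norms. We study how far that hypothesis can be replaced by one about linear functionals. For general non-expansive mappings, a weighted weak summability condition gains nothing (Example 1). For string-averaging projections onto finitely many subspaces, under the usual conditions recalled in Section 3, it gains a great deal.

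We determine the worst-case accumulation of weakly summable errors, up to constant factors, for every family of subspaces, every admissible order and every time interval (Theorem 2). The answer depends on the spectrum of one self-adjoint operator, and not on the order. This yields a necessary and sufficient condition on the weight (Theorem 3). For instance, pairwise orthogonal errors are always harmless if $\sum_{t\ge3}\|e_t\|^2(\log\log t)^2<\infty$, and the double logarithm is optimal. No weight is needed exactly when the sum of the orthogonal complements of the subspaces is closed. The same condition is known to separate linear from arbitrarily slow convergence of exact cyclic projections [7,8].

Two classical tools enter the proofs: Rademacher–Menshov chaining [9] and triangular truncation of the Hilbert matrix [10]. The double logarithm is analogous to the one in the Kaczmarz–Menshov theorem on summability of orthogonal series [9]. For powers of one fixed product of projections, Badea and Seifert [11] proved unconditional convergence of the increments of exact orbits by means of a functional calculus. That tool does not apply when the order changes with time. Our substitute is Lemma 3, which splits an orbit of length $n$ into geometrically decreasing pieces, the $k$th of which lies in a subspace of dimension at most $(3+\log_2 n)^{C(k+1)}$.

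## 2. Preliminaries

Throughout, $H\ne\{0\}$ is a real Hilbert space and $I$ is its identity operator. Given mappings $T_1,T_2,\dots$, the *errors* of an inexact orbit $\{x_t\}_{t=0}^\infty$ are the vectors $e_t$ defined by

$$x_t=T_tx_{t-1}+e_t,\qquad t\ge1.$$

The orbit is *exact* if all its errors vanish. In a Hilbert space, the two results of [2] read as follows.

**Theorem 1** ([2, Theorems 2 and 3]). *Let $K\subset H$ be non-empty and closed, and let $\mathcal R$ be a shift-invariant collection of sequences of non-expansive mappings $K\to H$. Assume that, for each member of $\mathcal R$, the difference of any two exact orbits in $K$ tends to zero in norm (respectively, weakly). Then the same holds for any two inexact orbits whose errors are summable in norm and whose points are centers of balls of a fixed positive radius contained in $K$.*

A *weight* is a non-decreasing sequence $\{w_t\}_{t=1}^\infty\subset[1,\infty)$. We consider the condition

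$$\sum_{t=1}^\infty w_t|\langle e_t,h\rangle|<\infty\quad\text{for every }h\in H.\tag{1}$$

We always take $K=H$, so the condition on balls is automatic.

For vectors $e_t$ and a set of indices $\Omega$, put

$$\sigma(\Omega)=\sup_{\|h\|\le1}\sum_{t\in\Omega}|\langle e_t,h\rangle|.$$

If $\Omega$ is finite, then $\sigma(\Omega)$ is the maximum of $\|\sum_{t\in\Omega}\pm e_t\|$ over all choices of signs. Since $\max_\pm\|u\pm v\|^2\ge\|u\|^2+\|v\|^2$, pairwise disjoint finite sets $\Omega_j\subset\Omega$ satisfy

$$\sum_j\sigma(\Omega_j)^2\le\sigma(\Omega)^2.\tag{2}$$

Suppose that $\sum_t|\langle e_t,h\rangle|<\infty$ for every $h$. Then $\sigma(\{1,2,\dots\})$ is finite by the uniform boundedness principle, and

$$\lim_{a\to\infty}\sigma(\{t:t>a\})=0.\tag{3}$$

Otherwise there would be infinitely many disjoint finite sets on which $\sigma$ exceeds a fixed positive number, contrary to (2). In particular, $\sum_te_t$ converges in norm.

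Applying (2) to the vectors $w_te_t$ shows that (1) implies $\sum_tw_t^2\|e_t\|^2<\infty$. For pairwise orthogonal errors, the converse follows from Bessel's inequality.

## 3. A Two-Sided Estimate

Let $L_1,\dots,L_m$ be closed linear subspaces of $H$ with orthogonal projections $P_1,\dots,P_m$. Let $P_L$ be the orthogonal projection onto $L=\bigcap_iL_i$. Fix a natural number $N$.

A *string* is a tuple $\omega=(i_1,\dots,i_q)$ of indices with $1\le q\le N$, and we write $P_\omega=P_{i_q}\cdots P_{i_1}$. Let $\mathcal M$ be the set of convex combinations of operators $P_\omega$ in which every coefficient used is at least $1/N$. A finite or infinite sequence in $\mathcal M$ is *admissible* if, among any $N$ consecutive terms, each index $1,\dots,m$ occurs in some string.

This is the dynamic string-averaging scheme of [3,4]. It includes cyclic, quasi-periodic and simultaneous projections. Taking adjoints and reversing the order preserves admissibility of finite sequences. From now on, $C$ denotes positive constants that depend only on $m$ and $N$ and may change from line to line.

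Put

$$A=\frac1m\sum_{i=1}^m(I-P_i),\qquad |x|^2=\langle Ax,x\rangle=\frac1m\sum_{i=1}^m\operatorname{dist}(x,L_i)^2 .$$

Then $0\le A\le I$. For $j\ge0$, let $\Pi_j$ be the spectral projection of $A$ for the interval $(2^{-j-1},2^{-j}]$. For $n\ge1$, define

$$J(n)=\#\{j\ge0:\ 2^j\le n,\ \Pi_j\ne0\},\qquad \lambda(n)=\log_2(2+J(n)).$$

Note that $J(n)\le\min\{1+\log_2n,\ \dim H\}$.

For an admissible sequence $\{T_t\}$, write $U(b,t)=T_b\cdots T_{t+1}$ and $U(b,b)=I$. Every inexact orbit satisfies

$$x_b-U(b,a)x_a=\sum_{a<t\le b}U(b,t)e_t.\tag{4}$$

Let $\Lambda(a,b)$ be the supremum of the norm of (4) over all errors with $\sigma(\{a+1,\dots,b\})\le1$. The triangle inequality, on which Theorem 1 rests, gives $\Lambda(a,b)\le\sqrt{b-a}$ by (2). The true order is as follows.

**Theorem 2.** *For every admissible sequence $\{T_t\}_{t=1}^\infty$ and all integers $0\le a<b$,*

$$C^{-1}\lambda(b-a)\le\Lambda(a,b)\le C\lambda(b-a).$$

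*The lower bound remains true if only pairwise orthogonal errors are allowed.*

## 4. Proof of Theorem 2

We begin with elementary estimates. Inequalities of type (6) are standard for exact orbits; compare [4, Lemma 8 and Theorem 9].

**Lemma 1.** *For $S\in\mathcal M$ and $x,v\in H$,*

$$\|x-Sx\|^2\le N^2(\|x\|^2-\|Sx\|^2),\qquad |\langle x-Sx,v\rangle|\le C|x|\,|v|.\tag{5}$$

*Let $n\ge N$, let $S_1,\dots,S_n$ be admissible, and let $y_t=S_ty_{t-1}+f_t$. With $\delta_t=\|y_{t-1}\|^2-\|S_ty_{t-1}\|^2$, we have*

$$\sum_{t=0}^n|y_t|^2\le C\sum_{t=1}^n(\delta_t+\|f_t\|^2).\tag{6}$$

**Proof.** Let $\omega=(i_1,\dots,i_q)$ be a string of $S$. Put $x^0=x$, $x^j=P_{i_j}x^{j-1}$ and $\delta=\|x\|^2-\|Sx\|^2$. By convexity of the squared norm,

$$\sum_{j=1}^q\|x^j-x^{j-1}\|^2=\|x\|^2-\|P_\omega x\|^2\le N\delta .$$

Hence $\|x^j-x\|\le N\sqrt\delta$. This gives the first part of (5). It also gives $\operatorname{dist}(x,L_i)\le N\sqrt\delta$ for each index $i$ occurring in $S$.

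Next, $\|x^j-x\|\le\|x^{j-1}-x\|+\|P_{i_j}x-x\|$, so $\|x^j-x\|\le N\sqrt m\,|x|$. Since $x^{j-1}-x^j$ is orthogonal to $L_{i_j}$, its inner product with $v$ is at most $C|x||v|$ in absolute value. Summing over $j$ and averaging over the strings gives the second part of (5).

Given $t\in\{0,\dots,n\}$, put $s=\min\{t,n-N\}$. Each index $i$ occurs in some $S_r$ with $s<r\le s+N$. Therefore

$$\operatorname{dist}(y_t,L_i)\le\|y_t-y_{r-1}\|+N\sqrt{\delta_r}\le2\sum_{s<u\le s+N}\big(N\sqrt{\delta_u}+\|f_u\|\big).$$

Squaring and summing over $t$ proves (6). ∎

Call $y_0,\dots,y_n$ *$\Theta$-controlled* if there are numbers $0=\theta_0\le\dots\le\theta_n\le\Theta$ such that $\|y_s-y_r\|^2\le\theta_s-\theta_r$ whenever $r\le s$. The next lemma is the Rademacher–Menshov argument, stopped at a depth determined by the dimension.

**Lemma 2.** *Let $y_0,\dots,y_n$ be $\Theta$-controlled and lie in a subspace of dimension at most $d$, where $d\ge1$. Assume that $y_\tau=0$ for some $\tau$. Then any vectors $e_0,\dots,e_n$, with $\sigma=\sigma(\{0,\dots,n\})$, satisfy*

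$$\Big|\sum_t\langle e_t,y_t\rangle\Big|\le4\sigma\sqrt\Theta\,\log_2(2d).$$

**Proof.** The case $\Theta=0$ is trivial, so we rescale to $\Theta=1$. At level $j\ge0$, divide $[0,1]$ into $2^j$ dyadic intervals and group the indices $t$ according to the interval containing $\theta_t$. Let $\pi_j(t)$ be the first index in the group of $t$. With $p=\lceil2\log_2d\rceil$, write

$$y_t=y_0+\sum_{j=1}^p\big(y_{\pi_j(t)}-y_{\pi_{j-1}(t)}\big)+z_t,\qquad \|z_t\|\le2^{-p/2}.$$

Since $\|y_0\|=\|y_0-y_\tau\|\le1$, the first term contributes at most $\sigma$.

The $j$th difference has norm at most $2^{-(j-1)/2}$ and is constant on each group of level $j$. There are at most $2^j$ such groups. By (2) and the Cauchy–Schwarz inequality, this difference contributes at most $\sqrt2\,\sigma$.

Expanding $z_t$ in an orthonormal basis of the subspace shows that the last term contributes at most $d\,2^{-p/2}\sigma\le\sigma$. The total is at most $(2+\sqrt2\,p)\sigma\le4\sigma\log_2(2d)$. ∎

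The main step is the following decomposition. Its first assertion is a form of Sakai's inequality for quasi-periodic products [12].

**Lemma 3.** *There is $\gamma\in(0,1)$, depending only on $m$ and $N$, with the following property. Let $n\ge N$, let $S_1,\dots,S_n$ be admissible, and let*

$$h_t=S_th_{t-1},\qquad E=\|h_0\|^2-\|h_n\|^2 .$$

*Then there is $\tau\in\{0,\dots,n\}$ such that*

$$\|h_t-h_\tau\|^2\le CE,\qquad 0\le t\le n.\tag{7}$$

*Moreover, $h_t-h_\tau=\sum_{k=0}^ny_t^k$, where each sequence $\{y_t^k\}_{t=0}^n$ vanishes at $\tau$, is $C\gamma^kE$-controlled, and lies in a subspace of dimension at most $(2+J(n))^{C(k+1)}$.*

**Proof.** *Step 1: two auxiliary norms.* Put

$$\Pi_*=I-\sum_{2^j\le n}\Pi_j,\qquad B=\sum_{2^j\le n}2^{-j}\Pi_j+n^{-1}\Pi_* .$$

Let $\mathcal P$ be the set of non-zero projections appearing in $B$. It has at most $J(n)+1$ elements, and their sum is $I$. The operator $B$ is invertible, and

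$$A\le B\le2A+n^{-1}I.\tag{8}$$

The norms $\|x\|_+=\|B^{1/2}x\|$ and $\|x\|_-=\|B^{-1/2}x\|$ are dual to each other. By (5) and (8),

$$\|(I-S)x\|_-\le C|x|\le C\|x\|_+,\qquad S\in\mathcal M.\tag{9}$$

We claim that if $y_0=0$ and $y_t=S_ty_{t-1}+f_t$, then

$$\sum_{t=0}^n\|y_t\|_+^2\le C\sum_{t=1}^n\|f_t\|_-^2.\tag{10}$$

Denote the two sums by $Y^2$ and $F^2$. With $\delta_t$ as in Lemma 1, for each $s\le n$,

$$\|y_s\|^2+\sum_{t=1}^s(\delta_t+\|f_t\|^2)=2\sum_{t=1}^s\langle f_t,y_t\rangle\le2FY.$$

By (6) and (8), $Y^2\le2\sum_t|y_t|^2+\max_t\|y_t\|^2\le CFY$. This proves (10).

*Step 2: the choice of $\tau$.* Inequality (6) gives

$$\sum_{t=0}^n|h_t|^2\le CE.\tag{11}$$

Choose $\tau$ to minimize $|h_t|$, and put $u_t=h_t-h_\tau$. Up to sign, $u_t$ is a sum of consecutive vectors $(I-S_s)h_{s-1}$. Hence, by (5), (11) and the choice of $\tau$,

$$\|u_t\|^2=\|h_t\|^2-\|h_\tau\|^2-2\langle u_t,h_\tau\rangle\le E+C\sum_{s=0}^n|h_s||h_\tau|\le CE .$$

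This is (7). Since $|u_t|\le2|h_t|$, relations (7), (8) and (11) give

$$\sum_{t=0}^n\|u_t\|_+^2\le CE.\tag{12}$$

*Step 3: a chain of Krylov-type subspaces.* Put $V_{-1}=\{0\}$ and

$$V_0=\operatorname{span}\{\Pi h_0,\ \Pi h_\tau:\ \Pi\in\mathcal P\},\qquad V_{k+1}=V_k+\sum_{\Pi\in\mathcal P}\sum_\omega\Pi P_\omega V_k\quad(k\ge0),$$

where $\omega$ runs over all strings. The number of strings depends only on $m$ and $N$, so

$$\dim V_k\le(2+J(n))^{C(k+1)} .$$

Let $Q_k$ be the orthogonal projection onto $V_k^\perp$, and put $R_k=Q_{k-1}-Q_k$. Each $V_k$ is invariant under $\mathcal P$. Thus $Q_k$ and $R_k$ commute with $B$, and they are orthogonal projections for both auxiliary norms.

Let $S\in\mathcal M$ and $G=I-S$. Both $G$ and $G^*$ map $V_k$ into $V_{k+1}$, so

$$Q_{k+1}G(I-Q_k)=0,\qquad (I-Q_k)GQ_{k+1}=0.\tag{13}$$

It follows that

$$Q_kS-SQ_k=(I-Q_k)GQ_k-Q_kG(I-Q_k)=(I-Q_k)GR_{k+1}-Q_kGR_k.\tag{14}$$

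Also, $h_t\in V_t$. Therefore $u_t=\sum_{k=0}^ny_t^k$, where $y_t^k=R_ku_t\in V_k$ and $y_\tau^k=0$.

*Step 4: geometric decay.* We use the hole-filling device of Widman [13], in the variable $k$. Put

$$\alpha_k=\sum_{t=0}^n\|Q_ku_t\|_+^2,\qquad\text{so that}\qquad\alpha_{k-1}-\alpha_k=\sum_{t=0}^n\|y_t^k\|_+^2 .$$

Let $k\ge1$. Since $h_0,h_\tau\in V_0$, the sequence $Q_kh_t=Q_ku_t$ starts at zero, and $R_kh_\tau=R_{k+1}h_\tau=0$. This sequence is an inexact orbit with errors $f_t=(Q_kS_t-S_tQ_k)h_{t-1}$. By (9) and (14),

$$\|f_t\|_-\le C\big(\|y_{t-1}^k\|_++\|y_{t-1}^{k+1}\|_+\big).$$

Now (10) yields

$$\alpha_{k+1}\le\alpha_k\le C(\alpha_{k-1}-\alpha_{k+1}),\qquad\text{and hence}\qquad\alpha_{k+1}\le\frac{C}{C+1}\,\alpha_{k-1}.$$

Together with (12), this gives $\alpha_k\le C\gamma^kE$ for all $k\ge-1$, with a suitable $\gamma\in(0,1)$.

We have $y_t^k-y_{t-1}^k=-R_k(I-S_t)h_{t-1}$. If $k\ge2$, then by (13) we may replace $h_{t-1}$ here by $Q_{k-2}u_{t-1}$. Using (9), and also (11) when $k=0,1$, we obtain for all $k\ge0$

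$$\sum_{t=0}^n\|y_t^k\|_+^2+\sum_{t=1}^n\|y_t^k-y_{t-1}^k\|_-^2\le C\gamma^kE.\tag{15}$$

*Step 5: the control.* The function $\psi(\xi)=\xi|\xi|$ on $\mathbb R$ satisfies

$$(\xi-\eta)^2\le2|\psi(\xi)-\psi(\eta)|\le2(|\xi|+|\eta|)|\xi-\eta| .$$

Take an orthonormal basis of $V_k$ consisting of eigenvectors of $B$. In each coordinate, apply the first inequality, telescope $\psi$, and apply the second inequality to each step. Summing over the coordinates by the Cauchy–Schwarz inequality gives, for $r<s$,

$$\|y_s^k-y_r^k\|^2\le2\sum_{r<t\le s}\big(\|y_t^k\|_++\|y_{t-1}^k\|_+\big)\|y_t^k-y_{t-1}^k\|_- .$$

Let $\theta_s$ be the right-hand side for $r=0$. By (15), $\theta_n\le C\gamma^kE$. ∎

**Lemma 4.** *Let $n\ge1$, let $h_0,\dots,h_n$ be an exact orbit of an admissible sequence, and let $E=\|h_0\|^2-\|h_n\|^2$. Then any vectors $e_0,\dots,e_n$, with $\sigma=\sigma(\{0,\dots,n\})$, satisfy*

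$$\Big|\sum_{t=0}^n\langle e_t,h_t\rangle\Big|\le\sigma\big(\|h_0\|+C\lambda(n)\sqrt E\big).$$

**Proof.** If $n<N$, then $\|h_t-h_0\|\le C\sqrt E$ by (5), and the claim follows from $\|e_t\|\le\sigma$. If $n\ge N$, use the decomposition of Lemma 3. The constant term $h_\tau$ contributes at most $\sigma\|h_0\|$. By Lemma 2, the other terms contribute at most

$$C\sigma\lambda(n)\sqrt E\,\sum_{k\ge0}(k+1)\gamma^{k/2}.\qquad∎$$

For the lower bound we need an orthogonal version of the Hilbert matrix. For $r\ge1$, put

$$O_{kl}=\frac1{r\sin\big(\pi(l-k+\frac12)/r\big)},\qquad1\le k,l\le r.\tag{16}$$

The unit vectors $\phi(x)=r^{-1/2}\big(\exp(\pi\mathrm i x(2j-r-1)/r)\big)_{j=1}^r$ in $\mathbb C^r$ satisfy

$$\langle\phi(x),\phi(y)\rangle=\frac{\sin\pi(x-y)}{r\sin(\pi(x-y)/r)},\qquad 0<|x-y|<r .$$

Thus $\{(-1)^k\phi(k)\}_{k=1}^r$ and $\{(-1)^l\phi(l+\frac12)\}_{l=1}^r$ are orthonormal bases whose mutual inner products are the numbers $O_{kl}$. Hence the matrix (16) is orthogonal. For $l\ge k$ we have $O_{kl}\ge1/(\pi(l-k+1))$, so

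$$\frac1r\sum_{k\le l}O_{kl}\ge\frac1{\pi r}\sum_{i=0}^{r-1}\frac{r-i}{i+1}\ge\frac{\ln r-1}{\pi}.\tag{17}$$

**Lemma 5.** *Let $\{T_t\}$ be admissible and let $n=b-a\ge N$. Let $j_1<\dots<j_r$ satisfy $\Pi_{j_k}\ne0$ for all $k$, and $2^{j_r+1}\le n$. Then there are pairwise orthogonal vectors $e_{a+1},\dots,e_b$ in the range of $\sum_k\Pi_{j_k}$ such that*

$$\sum_t\|e_t\|^2=1,\qquad\Big\|\sum_tU(b,t)e_t\Big\|\ge\frac{\ln r}\pi-C.$$

**Proof.** Choose a unit vector $v_k$ in the range of $\Pi_{j_k}$, and put

$$h=r^{-1/2}\sum_{k=1}^rv_k,\qquad h_s=U(b,b-s)^*h\quad(0\le s\le n).$$

This is an exact orbit of an admissible sequence, so $\sum_s|h_s|^2\le C$ by (6).

We compare this orbit with spectral truncations of $h$, as Gaposhkin [14] did for ergodic averages. Let $F_k$ be the spectral projection of $A$ for $[0,2^{-j_k}]$, so that $F_kh=r^{-1/2}\sum_{l\ge k}v_l$. Let $s_k$ minimize $|h_s|$ over $2^{j_k}\le s<2^{j_k+1}$. Then

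$$\|(I-F_k)h_{s_k}\|^2\le2^{j_k}|h_{s_k}|^2\le\sum_{2^{j_k}\le s<2^{j_k+1}}|h_s|^2 .$$

Since $|F_kv|\le2^{-j_k/2}\|v\|$ for all $v$, relation (5) and the Cauchy–Schwarz inequality give

$$\|F_k(h_{s_k}-h)\|^2\le C2^{-j_k}\Big(\sum_{s<2^{j_k+1}}|h_s|\Big)^2\le C\sum_{s<2^{j_k+1}}\sqrt{(s+1)2^{-j_k}}\;|h_s|^2 .$$

Sum both estimates over $k$. In the second one, the coefficients of each $|h_s|^2$ are dominated by a geometric series whose sum is bounded independently of $s$. Hence

$$\sum_{k=1}^r\|h_{s_k}-F_kh\|^2\le C.\tag{18}$$

The numbers $s_k$ are distinct and smaller than $n$. Set $e_{b-s_k}=r^{-1/2}\sum_lO_{kl}v_l$, and let the other errors be zero. These vectors are pairwise orthogonal, and their squared norms sum to one. By (17) and (18),

$$\Big\langle\sum_tU(b,t)e_t,h\Big\rangle=\sum_k\langle e_{b-s_k},h_{s_k}\rangle\ge\frac1r\sum_{k\le l}O_{kl}-C\ge\frac{\ln r}\pi-C.\qquad∎$$

We can now finish the proof. Put $n=b-a$. For a unit vector $h$, the inner product of (4) with $h$ equals

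$$\sum_{s=0}^{n-1}\langle e_{b-s},U(b,b-s)^*h\rangle .$$

Lemma 4, applied to this adjoint orbit, gives the upper bound.

A single error at time $b$ shows that $\Lambda(a,b)\ge1$. This gives the lower bound when $J(n)$ is at most a constant depending on $m$ and $N$, and in particular when $n<N$. For larger $J(n)$, apply Lemma 5 to all $j$ with $\Pi_j\ne0$ and $2^{j+1}\le n$. There are at least $J(n)-1$ such indices. This completes the proof of Theorem 2.

## 5. A Convergence Criterion

We keep the assumptions of Section 3.

**Theorem 3.** *Let $\{T_t\}_{t=1}^\infty$ be admissible and let $\{w_t\}$ be a weight. The following statements are equivalent.*

*(i) $\inf_t w_t/\lambda(t)>0$.*

*(ii) Every inexact orbit whose errors satisfy (1) converges in norm to $P_L\big(x_0+\sum_te_t\big)$.*

*(iii) Every inexact orbit whose errors are pairwise orthogonal and satisfy $\sum_tw_t^2\|e_t\|^2<\infty$ is bounded.*

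Suppose that $L=\{0\}$. Then all exact orbits tend to zero in norm, so the collection of admissible sequences satisfies the hypotheses of both parts of Theorem 1. Since weakly convergent sequences are bounded, condition (1) can replace norm summability in either part if and only if (i) holds.

For an unbounded weight, norm summability need not imply (1). However, if (i) holds, linearity extends (ii) to errors that are the sum of a norm summable sequence and a sequence satisfying (1). Affine subspaces with a common point are covered by translation.

**Corollary 1.** *(a) The statements of Theorem 3 hold for $w_t\equiv1$ if and only if $L_1^\perp+\dots+L_m^\perp$ is closed.*

*(b) For a given weight, they hold for all finite families of closed subspaces of all Hilbert spaces if and only if*

$$\inf_t\frac{w_t}{\log_2\log_2(t+3)}>0.\tag{19}$$

*There is one pair of subspaces of $\ell_2$, with zero intersection, for which they fail whenever (19) fails.*

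## 6. Proofs of Theorem 3 and Corollary 1

We first consider an exact orbit $\{z_t\}$. By (7),

$$\|z_b-z_a\|^2\le C(\|z_a\|^2-\|z_b\|^2)\quad\text{whenever }b-a\ge N,$$

so the orbit is a Cauchy sequence. Its limit belongs to $L$ by (11). Since $P_LT_t=P_L$, the limit is $P_Lz_0$. The same argument applies from any starting time.

**(i) implies (ii).** Put

$$\epsilon_a=\sup_{\|h\|\le1}\sum_{t>a}\lambda(t)|\langle e_t,h\rangle| .$$

By (i), (1) and (3), $\epsilon_a\to0$. Fix $a<b$ and a unit vector $h$, and put $g_t=U(b,t)^*h$. Each non-empty set

$$\Omega_j=\{t:\ a<t\le b,\ 2^j\le\lambda(t)<2^{j+1}\},\qquad j\ge0,$$

is an interval $\{a_j+1,\dots,b_j\}$, and $\lambda(b_j-a_j)\le\lambda(b_j)<2^{j+1}$. The non-negative numbers $E_j=\|g_{b_j}\|^2-\|g_{a_j}\|^2$ have sum at most one. Relation (2), applied to the vectors $\lambda(t)e_t$, gives $\sum_j4^j\sigma(\Omega_j)^2\le\epsilon_a^2$.

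Apply Lemma 4 to each orbit $g_{b_j},g_{b_j-1},\dots,g_{a_j}$, and then use the Cauchy–Schwarz inequality:

$$\Big|\sum_{a<t\le b}\langle e_t,g_t\rangle\Big|\le\sum_j2^j\sigma(\Omega_j)\big(2^{-j}+C\sqrt{E_j}\big)\le C\epsilon_a .$$

By (4), $\|x_b-U(b,a)x_a\|\le C\epsilon_a$ for all $b>a$. Therefore

$$\limsup_{b\to\infty}\|x_b-P_Lx_a\|\le C\epsilon_a .$$

Since $P_Lx_a=P_L(x_0+\sum_{t\le a}e_t)$, letting $a\to\infty$ proves (ii).

**(ii) implies (iii).** The errors in (iii) satisfy (1), as noted in Section 2.

**(iii) implies (i).** Suppose that (i) fails. Since $w_t\ge1$, we have $J(t)\to\infty$ and $\limsup_t\lambda(t)/w_t=\infty$. Fix any $x_0$, and put $b_0=1$ and $e_1=0$.

Let $i\ge1$. Assume that pairwise orthogonal errors have been chosen up to time $a=b_{i-1}$, and that they lie in the range of $\sum_{2^j\le a}\Pi_j$. For $b\ge2a+N$, apply Lemma 5 to all $j$ with

$$\Pi_j\ne0,\qquad a<2^j\le(b-a)/2 .$$

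There are at least $J(b)-J(a)-2$ such indices. For all large $b$, we thus obtain pairwise orthogonal vectors $e'_{a+1},\dots,e'_b$ in the range of $\sum_{a<2^j\le b}\Pi_j$ with

$$\sum_t\|e'_t\|^2=1,\qquad\Big\|\sum_tU(b,t)e'_t\Big\|\ge\lambda(b)/10 .$$

They are orthogonal to all earlier errors. Choose such a $b=b_i$ with $\lambda(b)/w_b\ge10\cdot4^i$, and set

$$e_t=\pm2^{-i}w_b^{-1}e'_t,\qquad a<t\le b,$$

with one common sign. By (4), one of the two signs gives $\|x_{b_i}\|\ge2^i$.

The resulting orbit is unbounded. Its errors are pairwise orthogonal, and $\sum_tw_t^2\|e_t\|^2\le\sum_i4^{-i}$. Hence (iii) fails. This completes the proof of Theorem 3.

**Proof of Corollary 1.** (a) The function $J$ is bounded exactly when zero is not an accumulation point of the spectrum of $A$, that is, when $A$ has closed range. We have $mA=DD^*$, where $D:\bigoplus_iL_i^\perp\to H$ adds the components. The range of $DD^*$ is closed if and only if the range of $D$ is closed.

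(b) Sufficiency follows from $J(t)\le1+\log_2t$. For necessity, let $H=\bigoplus_{j\ge2}\mathbb R^2$. In the $j$th plane take two lines through the origin whose angle has cosine $1-2^{1-j}$, and let $L_1,L_2$ be the corresponding direct sums. Then $L_1\cap L_2=\{0\}$, and $A$ has eigenvalues $2^{-j}$ and $1-2^{-j}$ in the $j$th plane. Thus $J(t)=\lfloor\log_2t\rfloor$ for $t\ge2$, and (i) is equivalent to (19). ∎

## 7. Two Examples

The following examples show that Corollary 1(b) extends neither to all non-expansive mappings nor to convex sets. In each, a single non-expansive mapping $T$ satisfies $T^nx\to0$ for every $x$. Thus the hypotheses of Theorem 1 on exact orbits hold.

**Example 1.** *Condition (1) can replace norm summability in either part of Theorem 1, for all Hilbert spaces, if and only if $\sum_tw_t^{-2}<\infty$. In that case (1) already implies norm summability.*

If $\sum_tw_t^{-2}<\infty$, then $\sum_tw_t^2\|e_t\|^2<\infty$ gives $\sum_t\|e_t\|<\infty$ by the Cauchy–Schwarz inequality.

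Otherwise, choose $0=b_0<b_1<\cdots$ such that

$$\beta_i=\Big(\sum_{b_{i-1}<t\le b_i}w_t^{-2}\Big)^{1/2}\ge i^2 .$$

Let $\{v_t\}$ be the standard basis of $\ell_2$. Define a linear operator by $Tv_t=0$ if $t$ is one of the $b_i$, and $Tv_t=v_{t+1}$ otherwise. Then $\|T\|\le1$ and $T^nx\to0$ for all $x$. Take $x_0=0$ and

$$e_t=(i\beta_iw_t^2)^{-1}v_t,\qquad b_{i-1}<t\le b_i .$$

These errors are pairwise orthogonal and $\sum_tw_t^2\|e_t\|^2=\sum_ii^{-2}$. However, $\|x_{b_i}\|=\beta_i/i\ge i$.

**Example 2.** *If $\inf_tw_t/\ln(t+1)=0$, then there are two closed convex cones in $\ell_2$ whose alternating projections tend to zero from every point, but have an unbounded inexact orbit satisfying (1).*

Choose integers $r_i$ with $r_{i+1}\ge2r_i$ and $w_{2r_i}\le4^{-i}(\ln r_i-1)$. Let $H=\bigoplus_i(\mathbb R^{r_i}\times\mathbb R^{r_i})$. Let $Z_1$ and $Z_2$ be the cones whose $i$th components are

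$$\mathbb R_+^{r_i}\times\{0\}\qquad\text{and}\qquad\{(\xi,\xi/\sqrt{r_i}):\ \xi\in\mathbb R^{r_i}\},$$

and put $T=P_{Z_1}P_{Z_2}$. In the $i$th summand,

$$T(\xi,0)=(\kappa_i\xi^+,0),\qquad\kappa_i=r_i/(r_i+1),$$

where $\xi^+$ is the coordinatewise positive part. Dominated convergence gives $T^nx\to0$ for all $x$.

Write $r=r_i$ and $\eta=2^{-i}/w_{2r}$. At time $r+l$, for $1\le l\le r$, add the error $\big(\eta r^{-1/2}(O_{kl})_{k=1}^r,\,0\big)$ in the $i$th summand, where $O$ is the matrix (16). Let all other errors vanish. The errors are pairwise orthogonal, and $\sum_tw_t^2\|e_t\|^2\le\sum_i4^{-i}$.

From time $r+k$ to time $2r$, the $k$th coordinate of this summand receives only positive errors. Since $\kappa_i^r\ge1/3$, its value at time $2r$ is at least $\frac13\eta r^{-1/2}\sum_{l\ge k}O_{kl}$. Summing over $k$ and using (17), we obtain

$$\|x_{2r_i}\|\ge\frac{\eta(\ln r-1)}{3\pi}\ge\frac{2^i}{3\pi}.$$

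## 8. Conclusions

For arbitrary non-expansive mappings, the error hypothesis of [2] cannot be relaxed by any condition of the form (1). For admissible string-averaging projections onto finitely many closed subspaces, condition (1) guarantees convergence exactly when the weight is at least of order $\log(2+J(t))$. This threshold is the same for every admissible order, and it is the same for boundedness, weak convergence and norm convergence. It is bounded precisely when the sum of the orthogonal complements is closed, and its largest possible order is $\log\log t$. The proofs use bounded gaps between uses of each subspace and do not cover unrestricted orders. For convex sets, we have proved only the lower bound in Example 2.
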